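\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Wasserstein Tubes under Finite-Memory Feedback:\\ How Inputs and Memory Determine the Radius}
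\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wasserstein tubes for stochastic systems with $d$ states and $m\le d$ inputs, whose noise distribution is known only through $n$ i.i.d.\ samples. The usual way to certify such a tube for all controllers is to make it contain the noise distribution. For additive noise with a density, this forces a radius of order at least $n^{-1/d}$. We assume bounded states and inputs, Lipschitz dynamics that are bi-Lipschitz in the state, and bounded transition densities. We then show that: (1) with high probability, for all measurable finite-memory controllers at once, the true distribution of the state and input at each time is reproduced \emph{exactly} by the resampled noise plus a small causal perturbation; (2) for memoryless controllers, the type-1 radius needed at each step after the first is $n^{-1/\max\{2,m\}}$ up to logarithms, so the number of inputs replaces the number of states in the exponent; (3) with $s$ memory states and $m\geq2$, it is $\min\{(s/n)^{1/m},n^{-1/d}\}$ up to logarithms; and (4) for linear systems with $m$ independent inputs and an input margin, no choice of center improves these rates. We conclude with safety and performance guarantees for controllers designed from the same samples.
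\end{abstract}

\section{Introduction}

Tube Model Predictive Control (MPC) surrounds a predicted trajectory with a set that accounts for the noise. In the robust version, this set contains every possible state \cite{mayne}. Aolaritei, Fochesato, Lygeros, and D\"orfler \cite{wtmpc} proposed a data-driven counterpart, Wasserstein Tube MPC (WT-MPC). They recombine noise samples into trajectories, place a Wasserstein ball around the resulting empirical distribution, and push the ball through the dynamics, using the tools of \cite{propagation,capture}. The feedback gain is fixed beforehand, and its optimization is left open. Their experiments suggest that few samples suffice. This raises a basic question: \emph{how large must the radius be for the tube to capture the true closed loop, when the feedback itself may be designed from the data?}

The standard answer is to take the radius so large that the ball contains the noise distribution \cite{capture,esfahani,yang,ramani}. This covers every controller and every specification. However, $n$ samples of a $d$-dimensional noise with a density then require a radius of order at least $n^{-1/d}$ per step \cite{fournier,weed}.

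Smaller radii are known when the problem is restricted. For a fixed objective, or a class of limited complexity, the error of data-driven optimization is of order $n^{-1/2}$ \cite{gao,shapiro}. Such bounds do not say that the tube contains the distribution of the state. Indeed, \cite{chaouach} lists MPC, reach-avoid synthesis, and dynamic programming as problems where the curse of dimensionality persists, and reduces it by assuming independent noise components. The tubes of \cite{gracia} reduce it by fixing a linear gain and tracking low-dimensional projections. The i.i.d.\ structure is used in \cite{kharitenko} to shrink the ambiguity set at a given radius.

In statistics, it is known that convolution can accelerate estimation. Examples are root-$n$ estimators for the marginal density of a time series \cite{schick,truquet} and Gaussian-smoothed empirical measures \cite{goldfeld}. These results concern one fixed model without control. Feedback changes the problem, because it can undo the smoothing, can be discontinuous, and can be fitted to the samples.

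In this paper, we determine the required radius up to logarithmic factors. We consider bounded Lipschitz systems that are bi-Lipschitz in the state and have bounded transition densities, and we show that:
\begin{itemize}
\item a tube can capture the closed loop exactly while staying far from the true noise distribution. One event of high probability covers all times and all measurable finite-memory controllers that keep the state in a given bounded set (Theorem~\ref{thm:upper});
\item after the first step, a memoryless controller with $m$ inputs needs a type-1 radius of order $n^{-1/\max\{2,m\}}$, up to logarithms. For one input the order is $n^{-1/2}$ in every state dimension, with a constant that depends on the dimension;
\item memory costs data. For $m\ge2$, each bit of memory halves the effective sample size, until the classical rate $n^{-1/d}$ is reached; and
\item these rates are optimal up to logarithms, over all choices of center, for every such linear system with $m$ independent inputs and an input margin (Theorem~\ref{thm:lower}).
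\end{itemize}
Both theorems hold for Wasserstein distances of every finite order. Their consequences for control are given in Section~\ref{sec:control}.

The proof borrows two ideas from theoretical computer science. The first is that a few random generators give an expander \cite{alon}, which can be shown by matrix concentration \cite{landau}. The second is that randomness can be reused against an observer with little memory \cite{nisan,inw}. Here the samples act as the generators, and the input and memory act as the observer. We combine these ideas with a variant of the dyadic transport bound of \cite{fournier,weed}.

\subsection{Mathematical Preliminaries and Notation}

We write $[i:N]=\{i,\dots,N\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_1$ for the $\ell^1$ norm. The total variation distance $\TV$ between distributions on a finite set is half their $\ell^1$ distance. The image of a distribution $\Q$ under a map $g$ is $g_\#\Q$. For $p\in[1,\infty)$, the type-$p$ Wasserstein distance is
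\[
W_p(\Q,\Q')=\inf\big(\E\|y-y'\|^p\big)^{1/p},
\]
where the infimum runs over all couplings of $y\sim\Q$ and $y'\sim\Q'$. All sets and maps are Borel, and densities are taken with respect to Lebesgue measure.

\section{Wasserstein Tubes under Feedback}

Let $\X\subset\R^d$ and $\U\subset\R^m$ be bounded, with $1\le m\le d$, and let $\W$ be a Polish space. The system is
\begin{equation}\label{eq:sys}
x_{t+1}=F(x_t,u_t,w_t),
\end{equation}
where $F:\X\times\U\times\W\to\R^d$ is known and the $w_t$ are i.i.d.\ with unknown distribution $\P$. The data are $n$ further independent samples $\wh^{(1)},\dots,\wh^{(n)}$ from $\P$, with empirical distribution $\Ph$. Closed-loop distributions and expectations are always understood for fixed data.

\begin{assumption}\label{as:main}
There are constants $L\ge1$ and $M>0$ such that, for all $x,x'\in\X$, $u,u'\in\U$, and $w\in\W$:
\begin{itemize}
\item[(i)] $\|F(x,u,w)\|\le L$, and
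\[
\|F(x,u,w)-F(x',u',w)\|\le L(\|x-x'\|+\|u-u'\|).
\]
\item[(ii)] $\|F(x,u,w)-F(x',u,w)\|\ge\|x-x'\|/L$.
\item[(iii)] $F(x,u,\cdot)_\#\P$ has a density bounded by $M$.
\end{itemize}
\end{assumption}

\begin{example}\label{ex:lti}
Let $F=Ax+Bu+w$, where $\W\subset\R^d$ is compact and $\P$ has a bounded density. If $A$ is invertible, then Assumption~\ref{as:main} holds. It is enough that $\rank[A\;B]=d$, which is true for every controllable pair. Indeed, choose $K$ that vanishes on $(\ker A)^\perp$ and such that $BK$ maps $\ker A$ onto a complement of the range of $A$. Then $A+BK$ is invertible, and we may regard $u-Kx$ as the input.

With the same additive noise, the assumption also covers sampled Lipschitz differential equations with piecewise constant inputs. It covers random matrices $(A_t,B_t)$ as well, if they are i.i.d., independent of the additive noise, and $A_t,A_t^{-1},B_t$ are uniformly bounded. The matrices are then part of each noise sample.
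\end{example}

\subsection{Controllers and Tubes}

\begin{definition}
A \emph{controller with $s$ memory states} consists of a distribution for $(x_0,\zeta_0)$ and maps $\kappa_t:\X\times[1:s]\to\U\times[1:s]$, applied as
\begin{equation}\label{eq:ctrl}
(u_t,\zeta_{t+1})=\kappa_t(x_t,\zeta_t).
\end{equation}
It is \emph{memoryless} if $s=1$. It is \emph{admissible} if \eqref{eq:sys}--\eqref{eq:ctrl} give $x_t\in\X$ almost surely for all $t$.
\end{definition}

The initial condition is independent of the noise $(w_t)$. We require no continuity or stability, and the controller may depend on the data in any way. An MPC scheme that is initialized at the measured state is memoryless.

\begin{definition}\label{def:tube}
Fix $p\ge1$ and a controller. Its \emph{Wasserstein tube} with center $\Ph$ and radii $(\eps_t)_{t\ge0}$ is the set of processes
\begin{equation}\label{eq:tube}
\begin{split}
\tilde x_{t+1}&=F(\tilde x_t,\tilde u_t,\wh_t)+\Delta_t\in\X,\\
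(\tilde u_t,\tilde\zeta_{t+1})&=\kappa_t(\tilde x_t,\tilde\zeta_t),
\end{split}
\end{equation}
with the given initial distribution and with $\E\|\Delta_t\|^p\le\eps_t^p$. Here $\wh_t\sim\Ph$ is independent of the initial condition and of $(\wh_k,\Delta_k)_{k<t}$. The tube \emph{captures the closed loop} if it contains a process for which $(\tilde x_t,\tilde u_t,\tilde\zeta_t)$ has the same distribution as $(x_t,u_t,\zeta_t)$, for each $t$.
\end{definition}

\begin{remark}\label{rem:ball}
Let $F=f(x,u)+w$ and $p=1$. Then \eqref{eq:tube} is the original system driven by $\tilde w_t=\wh_t+\Delta_t$. The distribution of $(\tilde w_0,\dots,\tilde w_{t-1})$ lies in the type-1 ball of radius $\sum_{k<t}\eps_k$ around $\Ph^{\otimes t}$. If the tube captures the closed loop, the pushforward of this ball therefore contains the true distribution of $(x_t,u_t)$. This is the construction of \cite{wtmpc}, with all $n^t$ recombinations in the center, as in \cite[Lemma~3]{capture}, and with general feedback. The support of the ball is discussed after Theorem~\ref{thm:upper}.
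\end{remark}

\subsection{Exact Propagation with a Small Radius}

For $j\ge1$ and $s\in\{1,2,\dots,\infty\}$, let
\[
N_j(s):=\min\{s\,2^{jm},\,2^{jd}\}.
\]
Up to constants, the first term counts the decisions that a controller can take at resolution $2^{-j}$, and the second counts the states. For a confidence parameter $\beta\in(0,1)$ and a constant $C_0$, define the radius $\eps(n,s)$ by
\begin{equation}\label{eq:eps}
\eps(n,s)^p:=C_0\sum_{j\ge1}2^{-jp}\min\Big\{1,\sqrt{\tfrac{N_j(s)(j+\log(1/\beta))}{n}}\Big\}.
\end{equation}
The key estimate concerns one step. It is uniform over all ways in which the input can depend on the state.

\begin{proposition}\label{prop:step}
Let Assumption~\ref{as:main} hold, and fix $p\ge1$ and $\eta>0$. There is a constant $C_0$, depending only on $d,m,p,L,M,\eta$ and the diameters of $\X$ and $\U$, such that for all $n$ and $\beta$ the following holds on a set $\Omega$ of data of probability at least $1-\beta$.

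Let $s<\infty$, and let $(x,u,a)$ be any random element of $\X\times\U\times[1:s]$ such that $x$ has a density bounded by $M$. Let $w\sim\P$ and $\wh\sim\Ph$ be independent of it. Then one can draw $\Delta$ from a stochastic kernel given $(x,u,a,\wh)$ so that $y:=F(x,u,\wh)+\Delta$ satisfies:
\begin{itemize}
\item[(i)] $(y,a)$ has the same distribution as $(F(x,u,w),a)$;
\item[(ii)] $\E\|\Delta\|^p\le\eps(n,s)^p$;
\item[(iii)] $\dist(y,F(x,u,\W))\le\eta$ almost surely.
\end{itemize}
Without the density hypothesis on $x$, the same holds with $\eps(n,\infty)$ in (ii).
\end{proposition}
\begin{proof}
See Appendix~A.
\end{proof}

Each step restores the true distribution of the state, which has a bounded density. The estimate can therefore be iterated indefinitely, with no further loss of confidence.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold, and let the data lie in the set $\Omega$ of Proposition~\ref{prop:step}. For every $s<\infty$ and every admissible controller with $s$ memory states, the tube with radii
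\begin{equation}\label{eq:radii}
\eps_0=\eps(n,\infty),\qquad \eps_t=\eps(n,s)\quad(t\ge1)
\end{equation}
captures the closed loop. The capturing process can be chosen so that $\dist(\tilde x_{t+1},F(\tilde x_t,\tilde u_t,\W))\le\eta$ almost surely for all $t$. If $x_0$ has a density bounded by $M$, one can take $\eps_0=\eps(n,s)$.
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

To read off the rate, define
\begin{equation}\label{eq:rho}
\rho(n,s)^p:=\max_{j\ge1}\,2^{-jp}\min\big\{1,\sqrt{N_j(s)/n}\big\}.
\end{equation}
For fixed $\beta$ and all $n\ge2$, Appendix~B shows that
\begin{align}
\eps(n,s)&\le C(\log n)^{3/(2p)}\rho(n,s),\label{eq:gap}\\
\rho(n,1)&\asymp n^{-1/\max\{m,2p\}},\label{eq:rate1}\\
\rho(n,s)&\asymp\min\{(s/n)^{1/m},n^{-1/d}\}\quad\text{if }m\ge2p.\label{eq:rates}
\end{align}
Here $C$ and the constants implicit in $\asymp$ do not depend on $n$ or $s$. If $m<2p$, then $\eps(n,1)=O(n^{-1/(2p)})$, with no logarithm. We comment on four aspects of the result.

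\begin{itemize}
\item \emph{What is captured.} The theorem matches distributions at each time, and not the distribution of the path. This is essential. With additive noise and memoryless feedback, the joint distribution of $(x_t,x_{t+1})$ determines $\P$, which is at distance at least of order $n^{-1/d}$ from $\Ph$.

\item \emph{Trajectory specifications.} A finite automaton that monitors the trajectory can be included in the memory. For example, one bit records whether the state has ever left a safe set. The probability in a joint chance constraint is then reproduced exactly, over any horizon, at the price of a factor at most $\sqrt2$ in $\eps_t^p$.

\item \emph{First step.} With additive noise and a deterministic initial condition, $x_1$ is a translate of $w_0$. The radius $\eps_0$ must then be at least $W_p(\P,\Ph)$. This price is paid once.

\item \emph{Support.} With additive noise and compact $\W$, the perturbed noise $\tilde w_t$ lies in $\W_\eta:=\{w:\dist(w,\W)\le\eta\}$. The ball of Remark~\ref{rem:ball} can thus be restricted to $\W_\eta^t$, for any fixed margin $\eta>0$.
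\end{itemize}

\begin{remark}
Assumption~\ref{as:main}(ii) cannot be dropped. For $F(x,u,w)=w$, every radius must be at least $W_p(\P,\Ph)$.
\end{remark}

\section{Optimality of the Radius}

One might hope to improve Theorem~\ref{thm:upper} by smoothing the center, or by asking the tube to match only states and inputs. We now show that neither can gain more than a logarithmic factor. The lower bound holds for each system of the following form.

\begin{assumption}\label{as:lower}
The dynamics are $F(x,u,w)=f(x)+Bu+w$, with $\rank B=m$, and $\W\subset\R^d$ is compact with nonempty interior. There are a map $\bar\kappa:\X\to\R^m$ and a margin $h>0$ such that, for all $x\in\X$ and $u\in\bar\kappa(x)+[0,h]^m$, we have $u\in\U$ and $F(x,u,\W)\subset\X$.
\end{assumption}

In words, some feedback keeps $\X$ robustly invariant with a little input authority to spare.

\begin{theorem}\label{thm:lower}
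Let Assumption~\ref{as:lower} hold, and fix $p\ge1$ and the distribution of $x_0$. There are $M_0,c>0$ such that the following holds for all $n,s\ge1$. Let $\mathcal D$ be the set of distributions on $\W$ with a density bounded by $M_0$.
\begin{itemize}
\item[(i)] In Definition~\ref{def:tube}, replace $\Ph$ by any distribution $\widehat\Q$ on $\R^d$ computed from the data, and let the radii be deterministic. Suppose that, for every $\P\in\mathcal D$, with probability at least $3/4$, the tube of every admissible controller with $s$ memory states contains a process in which each pair $(\tilde x_t,\tilde u_t)$ has the true distribution. Then
\[
\eps_t\ge c\,\rho(n,s)\quad\text{for all }t\ge0.
\]
\item[(ii)] There is a memoryless controller, admissible for all $\P\in\mathcal D$, with the following property for each $t\geq1$. If an estimator of the distribution of $x_t$ has $W_p$-error at most $\eps$ with probability at least $3/4$ for every $\P\in\mathcal D$, then $\eps\ge c\,\rho(n,1)$.
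\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

Consider a linear system as in Example~\ref{ex:lti} that satisfies Assumption~\ref{as:lower}, with density bound $M\ge M_0$. Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $\rho(n,s)$ as its minimax radius for $t\ge1$, up to the factor in \eqref{eq:gap}. For $s=1$ and $m<2p$, the two bounds agree up to a constant.

\begin{remark}
The controllers in the proof round the $m$ actuated coordinates to a lattice, so that the next state exposes $m$ coordinates of the noise. Linear feedback can expose them too. For a controllable pair, the deadbeat gain of the Brunovsk\'y form has $\rank(A+BK)=d-m$. Then $m$ independent linear functionals of $x_{t+1}$ equal those of $w_t$.
\end{remark}

\section{Closed-Loop Guarantees}\label{sec:control}

In this section Assumption~\ref{as:main} holds, $p=1$, the data lie in $\Omega$, and $\eps_t$ are the radii of Theorem~\ref{thm:upper}. All statements hold on this one event. Hence controllers, costs, and constraint sets may be chosen after seeing the data. The proofs are in Appendix~D.

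\subsection{Certificates from the Samples}

The penalized Bellman inequality of Wasserstein robust control (see, e.g., \cite{yang}) remains a valid certificate with the smaller radius. Each step involves only $n$ samples.

\begin{proposition}\label{prop:cert}
Consider an admissible controller with $s$ memory states, bounded functions $\ell_t,V_t$ on $\X\times[1:s]$, and numbers $\lambda_t\ge0$. Define
\[
V^+_t(z,\zeta):=\sup_{y\in\X}\{V_{t+1}(y,\zeta)-\lambda_t\|y-z\|\}.
\]
Suppose that, for all $t<T$ and $(x,\zeta)$, with $(u,\zeta')=\kappa_t(x,\zeta)$,
\[
\ell_t(x,\zeta)+\frac1n\sum_{i=1}^nV_t^+\big(F(x,u,\wh^{(i)}),\zeta'\big)\le V_t(x,\zeta).
\]
Then the true closed loop satisfies
\[
\E\Big[\sum_{t<T}\ell_t(x_t,\zeta_t)+V_T(x_T,\zeta_T)\Big]\le\E V_0(x_0,\zeta_0)+\sum_{t<T}\lambda_t\eps_t .
\]
\end{proposition}

If the resampled closed loop forgets its initial condition, we obtain a ball around the simulated state distribution whose radius is bounded uniformly in time. The stability hypothesis below involves only the data and the controller.

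\begin{proposition}\label{prop:contract}
Let $\kappa:\X\to\U$ satisfy $F(x,\kappa(x),\W)\subset\X$ for all $x\in\X$. Let $\widehat K$ be the transition kernel of $x\mapsto F(x,\kappa(x),\wh)$, with $\wh\sim\Ph$. Suppose that, for some $\Lambda\geq1$ and $\alpha\in(0,1)$,
\[
W_1\big(\widehat K^k(x,\cdot),\widehat K^k(x',\cdot)\big)\le\Lambda\alpha^k\|x-x'\|
\]
for all $k,x,x'$. Then the true distribution $\mu_t$ of $x_t$ satisfies
\[
W_1(\mu_t,\mu_0\widehat K^t)\le\Lambda\Big(\alpha^{t-1}\eps_0+\frac{\eps(n,1)}{1-\alpha}\Big),\qquad t\ge1.
\]
\end{proposition}

\subsection{Safety of Wasserstein Tube MPC}

\begin{proposition}\label{prop:mpc}
Let $F=f(x,u)+w$ with $\W$ compact, and let $r>0$. Let $\mathbb B_r$ be the set of distributions $\Q$ on $\W_\eta$ with $W_1(\Q,\Ph)\le r$. Suppose that an admissible memoryless controller $u_t=\kappa_t(x_t)$ and sets $\mathcal S_t\subset\R^d$ satisfy
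\begin{equation}\label{eq:drcc}
\sup_{\Q\in\mathbb B_r}\Q\big(f(x,\kappa_t(x))+w\notin\mathcal S_{t+1}\big)\le\gamma
\end{equation}
for all $x\in\X$ and $t\ge0$. Then
\[
\Pr(x_{t+1}\notin\mathcal S_{t+1})\le\gamma\,(1+\eps_t/r),\qquad t\ge0.
\]
\end{proposition}

Condition \eqref{eq:drcc} is implied by the first conditional value-at-risk constraint of WT-MPC \cite{wtmpc}, when its first-step center is $\Ph$ and its support set contains $\W_\eta$. For bounded constraint sets, recursive feasibility provides admissibility. A radius $r=\eps(n,1)/\theta$ then gives a violation probability of at most $(1+\theta)\gamma$ from time $2$ onward. For one fixed polytope, classical uniform convergence already justifies a small radius. Proposition~\ref{prop:mpc} allows arbitrary sets, such as nonconvex obstacles or safe sets learned from the same samples.

\subsection{Trading Safety against Performance}

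Let $J=\E[\sum_{t<T}\ell_t(x_t,u_t)+\ell_T(x_T)]$, with Lipschitz costs. Let $\widehat V_t$ be the value functions obtained by dynamic programming with $\Ph$ in place of $\P$, and let $\widehat\kappa$ be a corresponding optimal memoryless controller. By backward induction, each $\widehat V_t$ has a finite Lipschitz constant $\Lambda_t$, which can be bounded in terms of $L$, $T$, and the Lipschitz constants of the costs.

\begin{proposition}\label{prop:opt}
Let $\X$ and $\U$ be compact, with $F(\X,\U,\W)\subset\X$. Let $J^\star$ be the smallest true cost over all causal controllers, with unlimited memory and knowledge of $\P$. For every horizon and all Lipschitz costs,
\[
J(\widehat\kappa)-J^\star\le2\sum_{t<T}\Lambda_{t+1}\eps_t,
\]
where $\eps_t$ are the radii for $s=1$.
\end{proposition}

In particular, the bound holds simultaneously for all costs $\ell(x,u)+\lambda\dist(x,\mathcal S)$ with $\ell$ Lipschitz. The safety weight $\lambda$ and the safe set $\mathcal S$ can be tuned on the data without a validation set.

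\section{Limitations and Future Work}

The results determine the dependence of the radius on $n$ and $s$. The constant $C_0$ is not optimized and grows at least exponentially with $d$ in our proof, so \eqref{eq:eps} is not yet a numerical tuning rule. We do not know whether the logarithms for $m\ge2p$ are necessary. The perturbation is bounded in the mean, as in a ball of trajectory distributions, and not separately at each state.

Two extensions remain open. The first is to unbounded state spaces. The second is to noise that enters through fewer than $d$ channels, where Assumption~\ref{as:main}(iii) fails.

\section*{Appendix}

\subsection*{A. Proof of Proposition~\ref{prop:step}}

Constants denoted by $C$ may change from line to line, and depend only on the quantities listed in the proposition. We represent one step of the dynamics by matrices, show that these concentrate, and convert the resulting bounds into a coupling.

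\smallskip
\textbf{Step 1: discretization.} For $j\ge1$, let $\X_j$ and $\U_j$ be the partitions of $\X$ and $\U$ into nonempty cells induced by the half-open dyadic cubes of side $2^{-j}$. They are nested in $j$, with $|\X_j|\le C2^{jd}$ and $|\U_j|\le C2^{jm}$. Fix a representative in each cell, and let $[x]_j$ and $[u]_j$ be the representatives of the cells of $x$ and $u$. Set $\Phi_0:=0$ and
\[
\Phi_j(x,u,w):=2^{-j}\big\lfloor2^jF([x]_j,[u]_j,w)\big\rfloor,
\]
with the floor taken coordinatewise. Assumption~\ref{as:main}(i) gives
\begin{equation}\label{eq:approx}
\|\Phi_j-F\|\le C2^{-j},\qquad\|\Phi_j-\Phi_{j-1}\|\le C2^{-j}.
\end{equation}
Consider the pair $\Psi_j:=(\Phi_{j-1},\Phi_j)$. Its second entry has at most $C2^{jd}$ possible values. Given that entry, \eqref{eq:approx} leaves at most $C$ possibilities for the first. Hence $\Psi_j$ takes values in a fixed set $\mathcal R_j$ with $|\mathcal R_j|\le C2^{jd}$. By nestedness, $\Psi_j$ depends on $(x,u)$ only through their cells at level $j$.

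For $V\in\U_j$ and $w\in\W$, define a matrix $T_{j,V}(w)$ with rows indexed by $\mathcal R_j$ and columns indexed by $\X_j$. Column $Q$ has a $1$ in the row $\Psi_j(x,u,w)$, where $x\in Q$ and $u\in V$, and zeros elsewhere.

Each column sums to $1$. If two columns have their $1$ in the same row, the images of their representatives under $F(\cdot,[u]_j,w)$ lie in one cube of side $2^{-j}$. By Assumption~\ref{as:main}(ii), the representatives are within $L\sqrt d\,2^{-j}$ of each other. Thus each row sums to at most $(L\sqrt d+2)^d$. The squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Therefore
\begin{equation}\label{eq:T}
\|T_{j,V}(w)\|\le C\quad\text{for all }j,V,w.
\end{equation}

\smallskip
\textbf{Step 2: the event $\Omega$.} Let
\[
D_{j,V}:=\frac1n\sum_{i=1}^nT_{j,V}(\wh^{(i)})-\int T_{j,V}\,\mathrm d\P.
\]
By \eqref{eq:T}, Lemma~\ref{lem:bernstein}, and a union bound over $V$, for all $z>0$,
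\[
\Pr\Big(\max_V\|D_{j,V}\|>Cz\Big)\le C2^{j(m+d)}e^{-3nz^2/8}.
\]
Choose $z$ so that the right-hand side equals $\beta2^{-j}$, and sum over $j$. With probability at least $1-\beta$,
\begin{equation}\label{eq:event}
\max_V\|D_{j,V}\|\le C\sqrt{\frac{j+\log(1/\beta)}n}\quad\text{for all }j\ge1.
\end{equation}
Let $\Omega$ be this event. It does not involve $s$ or the distribution of $(x,u,a)$. From now on, the data are fixed in $\Omega$.

\smallskip
\textbf{Step 3: the effect of feedback.} Partition $\X\times\U$ into at most $C$ blocks, within each of which $\|x-x'\|+\|u-u'\|\le\eta/L$. Let the label $b$ consist of $a$ and the block of $(x,u)$. It has at most $Cs$ values. For each value $k$ and each $V\in\U_j$, define the vector
\[
q_{k,V}(Q):=\Pr(b=k,\ u\in V,\ x\in Q),\qquad Q\in\X_j.
\]
Let $\tau_j\le2$ be the $\ell^1$ distance between the distributions of $(b,\Psi_j(x,u,\wh))$ and $(b,\Psi_j(x,u,w))$. Since $w$ and $\wh$ are independent of $(x,u,a)$,
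\begin{equation}\label{eq:tau}
\begin{split}
\tau_j&=\sum_k\Big\|\sum_VD_{j,V}\,q_{k,V}\Big\|_1\\
&\le|\mathcal R_j|^{1/2}\max_V\|D_{j,V}\|\sum_{k,V}\|q_{k,V}\|.
\end{split}
\end{equation}
The entries of all the vectors $q_{k,V}$ together sum to $1$, so $\sum_{k,V}\|q_{k,V}\|\le1$. If $x$ has a density bounded by $M$, each entry is at most $M2^{-jd}$, and so $\sum_{k,V}\|q_{k,V}\|^2\le M2^{-jd}$. There are at most $Cs2^{jm}$ pairs $(k,V)$. The Cauchy--Schwarz inequality then gives
\[
\sum_{k,V}\|q_{k,V}\|\le C\big(s2^{jm}2^{-jd}\big)^{1/2}.
\]
Inserting both bounds and \eqref{eq:event} into \eqref{eq:tau}, we obtain
\begin{equation}\label{eq:tau2}
\tau_j\le C\min\Big\{1,\sqrt{\tfrac{N_j(s)(j+\log(1/\beta))}n}\Big\}.
\end{equation}
Without the density hypothesis, the first bound alone gives \eqref{eq:tau2} with $N_j(\infty)$.

\smallskip
\textbf{Step 4: the coupling.} For each $k$ with $\Pr(b=k)>0$, let $\widehat\nu_k$ and $\nu_k$ be the conditional distributions of $F(x,u,\wh)$ and $F(x,u,w)$ given $b=k$. By \eqref{eq:approx}, Lemma~\ref{lem:chain} applies conditionally to the sequences $\Phi_j(x,u,\wh)$ and $\Phi_j(x,u,w)$. The conditional $\ell^1$ distances average to $\tau_j$, so
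\begin{equation}\label{eq:cost}
\sum_k\Pr(b=k)\,W_p(\widehat\nu_k,\nu_k)^p\le C\sum_{j\ge1}2^{-jp}\tau_j.
\end{equation}
Disintegrate an optimal coupling of $\widehat\nu_k$ and $\nu_k$ into a kernel $\Gamma_k$. Draw $y$ from $\Gamma_b(F(x,u,\wh),\cdot)$, and put $\Delta:=y-F(x,u,\wh)$.

Given $b=k$, the vector $y$ has distribution $\nu_k$, which proves (i). Claim (ii) follows from \eqref{eq:tau2} and \eqref{eq:cost}. Finally, $\nu_k$ is carried by the points $F(x',u',w')$ with $(x',u')$ in the block specified by $k$. When $(x,u)$ lies in that block, each such point is within $\eta$ of $F(x,u,w')$. This proves (iii). \hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm:upper} and of the Rates}

We construct \eqref{eq:tube} by induction. Suppose that $(\tilde x_t,\tilde\zeta_t)$ has the distribution of $(x_t,\zeta_t)$, as it does for $t=0$. Then $\tilde x_t\in\X$ by admissibility, and $(\tilde x_t,\tilde u_t,\tilde\zeta_t,\tilde\zeta_{t+1})$ also has the true distribution. For $t\ge1$, the distribution of $x_t$ is a mixture of the distributions in Assumption~\ref{as:main}(iii). It therefore has a density bounded by $M$.

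Draw $\wh_t\sim\Ph$ independently of the past. Then draw $\Delta_t$ from the kernel of Proposition~\ref{prop:step}, applied to $(x,u,a)=(\tilde x_t,\tilde u_t,\tilde\zeta_{t+1})$. By (i), $(\tilde x_{t+1},\tilde\zeta_{t+1})$ has the distribution of $(x_{t+1},\zeta_{t+1})$. Parts (ii) and (iii) give the radius and the support property. At $t=0$ we use the version without the density hypothesis, unless $x_0$ satisfies it. This proves the theorem.

For \eqref{eq:gap}, let $j_0=\lceil\log_2n\rceil$. Each of the first $j_0$ terms of the sum in \eqref{eq:eps} is at most $C\sqrt{\log n}\,\rho(n,s)^p$. The remaining terms sum to at most $1/n\le2^p\rho(n,s)^p$.

For \eqref{eq:rates}, let $r_1=(s/n)^{1/m}$, $r_2=n^{-1/d}$, and $r=\min\{r_1,r_2\}$. Then
\[
N_j(s)/n=\min\{(2^jr_1)^m,(2^jr_2)^d\}.
\]
Since $d\ge m\ge2p$, this is at most $(2^jr)^{2p}$ whenever $2^jr\le1$. Hence every term in \eqref{eq:rho} is at most $r^p$. A term with $r/2\le2^{-j}\le r$ is at least $(r/2)^p$. This proves \eqref{eq:rates}, and also \eqref{eq:rate1} for $m\ge2p$.

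If $m<2p$, the series $\sum_j2^{-j(p-m/2)}\sqrt j$ converges. Thus $\eps(n,1)^p$ and $\rho(n,1)^p$ are $O(n^{-1/2})$, and the term $j=1$ gives the reverse bound. \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{thm:lower}}

We shrink $h$ if necessary, change coordinates linearly, and absorb a translation of the noise into $f$. We may then assume that $B=[I_m\;0]^\top$, $h=3$, and $[0,1]^d\subset\W$. Distances and densities change only by constant factors. Let $j\ge1$ attain the maximum in \eqref{eq:rho}, and put $r=2^{-j}$.

\smallskip
\textbf{Step 1: noise distributions.} Let $q$ be the largest element of $\{1,2,4,\dots,2^j\}$ with $(4q)^{d-m}\le s$, or $q=1$ if there is none. Set $q_i=2^j$ for $i\le m$ and $q_i=q$ for $i>m$, and let $I=\{i:q_i>1\}$. Give each $w\in\R^d$ the label
\[
g(w):=\big(\lfloor w_i/r\rfloor\bmod q_i\big)_{i\in I},
\]
where subscripts $i$ denote coordinates. The label set $G$ has an even number $N=2^{jm}q^{d-m}$ of elements. Either $q=2^j$ or $(8q)^{d-m}>s$, so
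\begin{equation}\label{eq:N}
N\ge8^{-d}N_j(s).
\end{equation}

For a distribution $\pi$ on $G$ with $\pi\le2/N$, define $\P_\pi$ as follows. Draw a label from $\pi$. Choose uniformly one of the $r^{-d}/N$ dyadic cubes of side $r$ in $[0,1)^d$ that carry this label. Then draw $w$ uniformly from the part of that cube where every $w_i/r$ has fractional part in $[3/8,1/2]$. We have $g_\#\P_\pi=\pi$, and the density of $\P_\pi$ is at most $M_0:=2\cdot8^d$.

\smallskip
\textbf{Step 2: controllers.} The memory is a vector $(\zeta_i)_{i\in I}$, with $\zeta_i=0$ for $i\le m$ and $\zeta_i\in[0:4q-1]$ otherwise. It has at most $s$ values and starts at zero. For $i\in I$, define
\[
\psi_i(x,\zeta):=(x_i/r-\zeta_i/4)\bmod q_i\ \in[0,q_i).
\]
Call $(x,\zeta)$ \emph{regular} if every $\psi_i(x,\zeta)$ has fractional part in $[3/8,3/4)$. For $H\subset G$, let $\chi_H(x,\zeta)=0$ if $(x,\zeta)$ is not regular. Otherwise, let it equal $1$ if $\lfloor\psi(x,\zeta)\rfloor\in H$, and $2$ if not.

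The controller $\kappa^H$ applies $u=\bar\kappa(x)+v$, where $v\in[0,3)\times[0,1)^{m-1}$ is the unique vector for which $y:=f(x)+Bu$ satisfies
\[
y_1\in\chi_H(x,\zeta)+3\Z,\qquad y_2,\dots,y_m\in\Z.
\]
It stores $\zeta_i^+=\lfloor4y_i/r\rfloor\bmod4q_i$ for $i\in I$, which is indeed zero for $i\le m$. By Assumption~\ref{as:lower}, it is admissible for every noise distribution on $\W$.

Two properties follow from the construction. First, $\chi_H(x,\zeta)$ can be read from the pair $(x,u)$, through $y_1$. Second, for every $w\in\R^d$ and $i\in I$,
\begin{equation}\label{eq:reveal}
\psi_i(y+w,\zeta^+)\equiv w_i/r+e_i\pmod{q_i},
\end{equation}
for some $e_i\in[0,1/4)$.

\smallskip
\textbf{Step 3: a valid tube estimates $\pi$.} Let $\P=\P_\pi$ and fix $t\ge0$. By \eqref{eq:reveal}, the true pair $(x_{t+1},\zeta_{t+1})$ is almost surely regular, and $\lfloor\psi(x_{t+1},\zeta_{t+1})\rfloor=g(w_t)$. So $\chi_H$ is nonzero at this pair, and equals $1$ with probability $\pi(H)$.

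Suppose that the tube of $\kappa^H$ contains a process with the true distribution of $(x_{t+1},u_{t+1})$. Then $\chi_H(\tilde x_{t+1},\tilde\zeta_{t+1})$ has the same two properties. Apply \eqref{eq:reveal} to $\tilde w=\wh_t+\Delta_t$. By regularity, for each $i\in I$ the number $\tilde w_i/r$ has fractional part in $(1/8,3/4)$, and $g(\tilde w)=\lfloor\psi(\tilde x_{t+1},\tilde\zeta_{t+1})\rfloor$.

Consequently $\Pr(g(\tilde w)\in H)=\pi(H)$, and $g(\wh_t)=g(\tilde w)$ whenever $\|\Delta_t\|\le r/8$. With $\widehat\pi:=g_\#\widehat\Q$, Markov's inequality gives $|\widehat\pi(H)-\pi(H)|\le(8\eps_t/r)^p$. Under the hypothesis of (i), this holds for all $H$ at once with probability at least $3/4$. On that event,
\begin{equation}\label{eq:tv}
\TV(\widehat\pi,\pi)\le(8\eps_t/r)^p.
\end{equation}

For (ii), take $s=1$ and any one controller $\kappa^H$. Then $I=[1:m]$. For $t\ge1$ we have $g(x_t)\sim\pi$, and $g$ is almost surely constant within distance $r/8$ of $x_t$. If $\widehat\mu$ has $W_p$-error at most $\eps$, then \eqref{eq:tv} holds with $\widehat\pi=g_\#\widehat\mu$ and $\eps$ in place of $\eps_t$.

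\smallskip
\textbf{Step 4: testing.} We use Assouad's argument \cite{tsybakov}. Let $\theta=\frac1{10}\min\{1,\sqrt{N/n}\}$, and split $G$ into $N/2$ ordered pairs. For $\sigma\in\{-1,1\}^{N/2}$, let $\pi_\sigma$ give masses $(1+\theta\sigma_k)/N$ and $(1-\theta\sigma_k)/N$ to pair $k$.

If $\sigma$ and $\sigma'$ differ in one entry, the $\chi^2$ divergence between $\P_{\pi_\sigma}$ and $\P_{\pi_{\sigma'}}$ is at most $8\theta^2/(N(1-\theta))\le9\theta^2/N$. The Kullback--Leibler divergence between their $n$-fold products is therefore at most $0.09$. By Pinsker's inequality, these products are within $1/4$ in total variation.

Estimate $\sigma_k$ by comparing the two masses of $\widehat\pi$ on pair $k$. For uniformly random $\sigma$, each estimate is wrong with probability at least $3/8$. The fraction $\phi\in[0,1]$ of wrong estimates thus satisfies
\[
\Pr(\phi\ge1/8)\ge\frac{3/8-1/8}{7/8}=\frac27>\frac14.
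\]
The same inequality holds for some fixed $\sigma$. Each wrong estimate contributes at least $2\theta/N$ to $\|\widehat\pi-\pi_\sigma\|_1$. Hence $\TV(\widehat\pi,\pi_\sigma)\ge\theta/16$ with probability greater than $1/4$.

This event meets the event \eqref{eq:tv}, so $\eps_t^p\ge(r/8)^p\theta/16$, and likewise for $\eps$ in (ii). By \eqref{eq:N} and the choice of $j$, both claims follow. \hfill$\square$

\subsection*{D. Proofs of Propositions~\ref{prop:cert}--\ref{prop:opt}}

In each proof, tildes denote the capturing process of Theorem~\ref{thm:upper}.

\smallskip
\textbf{Proposition~\ref{prop:cert}.} Since $\tilde x_{t+1}\in\X$,
\[
V_{t+1}(\tilde x_{t+1},\tilde\zeta_{t+1})\le V_t^+\big(F(\tilde x_t,\tilde u_t,\wh_t),\tilde\zeta_{t+1}\big)+\lambda_t\|\Delta_t\|.
\]
Take expectations and use the independence of $\wh_t$. This gives $\E\ell_t+\E V_{t+1}\le\E V_t+\lambda_t\eps_t$ along the capturing process. Each expectation involves a single time, so it equals its true counterpart. Summing over $t$ proves the claim.

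\smallskip
\textbf{Proposition~\ref{prop:contract}.} The pair $(\tilde x_{k+1},\tilde x_{k+1}-\Delta_k)$ couples $\mu_{k+1}$ and $\mu_k\widehat K$. Thus $W_1(\mu_{k+1},\mu_k\widehat K)\le\eps_k$. By Kantorovich duality, $\widehat K^i$ multiplies $W_1$ distances by at most $\Lambda\alpha^i$. Apply the triangle inequality along the distributions $\mu_k\widehat K^{t-k}$, $k\in[0:t]$. We obtain
\[
W_1(\mu_t,\mu_0\widehat K^t)\le\Lambda\sum_{k<t}\alpha^{t-1-k}\eps_k,
\]
and the claim follows from \eqref{eq:radii}.

\smallskip
\textbf{Proposition~\ref{prop:mpc}.} Condition on $\tilde x_t=x$. Let $\Q_x$ be the conditional distribution of $\wh_t+\Delta_t$, and let $b(x)$ be the conditional mean of $\|\Delta_t\|$. For almost every $x$, $\Q_x$ is supported on $\W_\eta$ and $W_1(\Q_x,\Ph)\le b(x)$.

With $\theta=r/(r+b(x))$, the mixture $\theta\Q_x+(1-\theta)\Ph$ belongs to $\mathbb B_r$. By \eqref{eq:drcc}, the violation probability under $\Q_x$ is at most $\gamma/\theta=\gamma(1+b(x)/r)$. Average over $x$, and recall that $\tilde x_{t+1}$ has the distribution of $x_{t+1}$.

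\smallskip
\textbf{Proposition~\ref{prop:opt}.} For any memoryless controller $\kappa$, telescoping with $\widehat V_T=\ell_T$ gives
\[
J(\kappa)-\E\widehat V_0(x_0)=\sum_{t<T}\E\big[\ell_t+\widehat V_{t+1}(x_{t+1})-\widehat V_t(x_t)\big].
\]
Evaluate the right-hand side along the capturing process, and replace $\tilde x_{t+1}$ by $F(\tilde x_t,\tilde u_t,\wh_t)$ in term $t$. This changes the sum by at most $\Sigma:=\sum_{t<T}\Lambda_{t+1}\eps_t$.

By the Bellman equation for $\Ph$, the new terms are nonnegative, and they vanish for $\widehat\kappa$. Therefore $J(\kappa)\ge\E\widehat V_0(x_0)-\Sigma$ and $J(\widehat\kappa)\le\E\widehat V_0(x_0)+\Sigma$. The sets are compact, and the costs and dynamics are continuous in $(x,u)$. Dynamic programming therefore shows that a memoryless controller attains $J^\star$ \cite[Chapter~3]{hl}. The claim follows. \hfill$\square$

\subsection*{E. Technical Background Results}

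\begin{lemma}\label{lem:bernstein}
Let $Z_1,\dots,Z_n$ be independent $d_1\times d_2$ random matrices with mean zero and $\|Z_i\|\le R$. For all $z>0$,
\[
\Pr\Big(\Big\|\frac1n\sum_iZ_i\Big\|>Rz\Big)\le(d_1+d_2)e^{-3nz^2/8}.
\]
\end{lemma}
\begin{proof}
For $z>1$ the probability is zero. For $z\le1$, use the matrix Bernstein inequality \cite[Theorem~1.6]{tropp}. It states that
\[
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge v\Big)\le(d_1+d_2)\exp\Big(\frac{-v^2/2}{\sigma^2+Rv/3}\Big),
\]
where $\sigma^2$ is the larger of $\|\sum_i\E Z_iZ_i^\top\|$ and $\|\sum_i\E Z_i^\top Z_i\|$. Take $v=nRz$ and note that $\sigma^2\le nR^2$.
\end{proof}

The usual dyadic transport bound \cite{fournier,weed} uses nested cells. In Appendix~A, the coarse approximation $\Phi_{j-1}$ is not a function of $\Phi_j$. The next lemma shows that it suffices to compare consecutive pairs.

\begin{lemma}\label{lem:chain}
Let $(Z_j)_{j\ge0}$ and $(Z'_j)_{j\ge0}$ be sequences of finitely valued random vectors with $Z_0=Z_0'=0$. Suppose that $\|Z_j-Z_{j-1}\|$ and $\|Z'_j-Z'_{j-1}\|$ are at most $c2^{-j}$. Let $\nu$ and $\nu'$ be the distributions of their limits, and let $\tau_j$ be the $\ell^1$ distance between the distributions of $(Z_{j-1},Z_j)$ and $(Z'_{j-1},Z'_j)$. Then
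\[
W_p(\nu,\nu')^p\le(4c)^p\sum_{j\ge1}2^{-jp}\tau_j.
\]
\end{lemma}
\begin{proof}
Let $a_j$ be the distribution of $Z_{j-1}$, and let $k_j(z)$ be the conditional distribution of $Z_j$ given $Z_{j-1}=z$. Let $(Y_j)$ be the Markov chain that starts at $0$ and has the kernels $k_j$. Its consecutive pairs have the same distributions as those of $(Z_j)$. It therefore obeys the same increment bound, and its limit has distribution $\nu$. Define $a_j'$, $k_j'$, and $(Y'_j)$ in the same way.

Couple the transitions maximally as long as the two chains agree, and independently afterwards. The probability that they first differ at step $j$ is at most
\[
\frac12\sum_za_j(z)\|k_j(z)-k'_j(z)\|_1\le\frac12\big(\tau_j+\|a_j-a'_j\|_1\big)\le\tau_j,
\]
where the sum is over the $z$ charged by both $a_j$ and $a'_j$. The first inequality follows by adding and subtracting $a'_j(z)k'_j(z)$. The second holds because $a_j$ and $a_j'$ are marginals of the pair distributions.

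On this event, the limits differ by at most $2\sum_{i\ge j}c2^{-i}=4c2^{-j}$. If the chains never differ, their limits coincide. Summing over $j$ proves the lemma.
\end{proof}

\end{document}
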